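\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks
\begin{document}

\title{The Asymptotic Price of a Fixed Random Projection in Linear Bandits with Isotropic Contexts and Reactive Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recommender systems compress their features to save computation, and the tastes of their users change in response to what is recommended. Ghoorchian, Kortukov, and Maghsudi address compression and change together, with a linear bandit policy that maps $n$-dimensional contexts to $d$ dimensions through one fixed Gaussian matrix. Their regret bound charges for projection and drift separately. We show that the two costs interact when the drift can react to past recommendations, and we determine the joint cost. In our model the contexts are independent and uniform on the sphere. The preference vector has unit norm and may depend on the past, but the environment never sees the matrix. Let the horizon and then the dimension grow, with $d/n\to\delta\in(0,1)$. For a fixed, known budget of $S$ preference changes, the best policy retains exactly the fraction $\sqrt{1-(1-\delta)^{1/(S+1)}}$ of the optimal reward. For a fixed, known path-length budget $B$, the fraction is $\sin\phi$, where $e^{-B\tan\phi}\cos\phi=\sqrt{1-\delta}$. If only one dimension is discarded and $B>0$, the lost fraction is $(2+o(1))B^2/\log^2 n$, against at most $1/n$ for drift that does not react. Finally, a single change reduces every policy that is asymptotically optimal without drift to the level of random guessing. This includes the policy of Ghoorchian et al.\ when its discount factor tends to one and its other parameters are fixed.
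\end{abstract}

\section{Introduction}
\label{sec:intro}
A large recommender system describes each user--item pair by many features. To answer quickly, it may multiply every feature vector by one random matrix and work with the shorter result. This is safe as long as the quantity to be predicted has no special relation to the matrix. However, the system's output depends on the matrix, and users respond to that output. A user who tires of what is being shown moves away from the directions that the system can see, and hence toward those that it has discarded.

The non-stationary linear bandit is a natural model for this effect. Ghoorchian, Kortukov, and Maghsudi \cite{GKM} proposed for it the policy \texttt{D-LinTS-RP}, which combines a fixed Gaussian projection with discounted Thompson sampling. For horizon $T$, $A$ arms, path length $B_T$, and discount factor $\gamma$, they state that with probability $1-2e^{-d\varepsilon^2/8}$ its expected regret is
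\begin{equation}
\label{eq:source}
O\Big(T\Big(\frac{B_T\log T}{1-\gamma}+e^{-d\varepsilon^2}+\varepsilon\Big(1+\sqrt{\tfrac dT\log A}\Big)\Big)\Big).
\end{equation}
The first term pays for drift and the others pay for projection. With uncompressed contexts, a bounded amount of drift costs only $o(T)$ \cite{CSZ,KT}. One would therefore hope to improve \eqref{eq:source} to the stationary cost of the projection plus $o(T)$.

In this paper, we determine how far such an improvement can go for isotropic contexts and unit-norm preferences. It is available when the drift is fixed in advance. When the drift can react to the recommendations, no policy achieves it: a bounded drift budget changes the coefficient of $T$. We find the optimal coefficient exactly in the high-dimensional limit, both for a budget on the path length and for a budget on the number of changes. The lower bound holds for every projection matrix that misses a part of the initial preference vector. The matching policy is deliberately inaccurate. It perturbs its estimate, as Thompson sampling does, but it reuses old perturbations for as long as it can. Some inaccuracy is necessary, because a policy that is optimal without drift loses its entire advantage over random guessing after one change.

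We first give the setting and discuss earlier work. Section~\ref{sec:strategy} describes the policy, and Section~\ref{sec:theory} states the lower and upper bounds. Section~\ref{sec:numerical} evaluates them numerically, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\subsection{Problem Setting and Notations}
\label{sec:setting}
There are $A\ge2$ arms. Let $1\le d<n$ and $k=n-d$. Before play, the agent draws $P\in\R^{d\times n}$ with independent $\mathcal N(0,\kappa^2)$ entries. We write $K=\ker P$, and we denote the orthogonal projections onto $K^\perp$ and $K$ by $\Pi$ and $\Pi^\perp$. Round $t\le T$ proceeds as follows.
\begin{enumerate}
\item The environment chooses a unit vector $\theta_t\in\R^n$. It may use past contexts, arms, and rewards, as well as private randomness. It has no other access to $P$.
\item Contexts $x_{1,t},\dots,x_{A,t}$ are drawn independently and uniformly from the unit sphere of $\R^n$. The agent sees only $z_{a,t}=Px_{a,t}$.
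\item The agent plays $a_t$ and receives $r_t=\ip{x_{a_t,t}}{\theta_t}+\eta_t$. The noise is generated without access to $P$, has conditional mean zero, and has conditional variance at most a fixed $R^2$.
\end{enumerate}
We call such drift \emph{reactive}. The norms obey the constraints of \cite{GKM}. That paper does not specify whether $\theta_t$ may depend on the past, although its analysis treats $\theta_t$ as independent of $P$.

The dynamic regret is
\[
\mathcal R(T)=\sum_{t=1}^T\Big(\max_a\ip{x_{a,t}}{\theta_t}-\ip{x_{a_t,t}}{\theta_t}\Big).
\]
Let $m=\E\max_a\ip{x_{a,1}}{u}$, which is the same for every unit vector $u$ and is of order $\min\{1,\sqrt{\log A/n}\}$. The best arms earn $mT$ in expectation, however the preferences move, and random guessing earns zero. Thus $\E[\mathcal R(T)]/(mT)$ is the fraction of the optimal reward that a policy loses.

We consider two classes of environments. In $\mathcal E_B$, the path length $\sum_t\norm{\theta_{t+1}-\theta_t}$ is at most $B$ almost surely. In $\mathcal E_S$, the vector changes at most $S$ times. The budget does not grow with $T$ or $n$. For either class, the normalized minimax regret is
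\[
\mathcal V_T=\inf_{\text{policy}}\ \sup_{\text{environment}}\ \frac{\E[\mathcal R(T)]}{mT}.
\]
To treat both classes at once, let $\rho\in[0,1)$ and $\sigma=\sqrt{1-\rho^2}$, and define
\begin{equation}
\label{eq:Phi}
\Phi(\rho)=\begin{cases}\sigma e^{-B\rho/\sigma}&\text{for }\mathcal E_B,\\ \sigma^{S+1}&\text{for }\mathcal E_S,\end{cases}
\qquad
\bar B=\begin{cases}B&\text{for }\mathcal E_B,\\ 2S&\text{for }\mathcal E_S.\end{cases}
\end{equation}
The number $\bar B$ bounds the path length. The function $\Phi$ decreases continuously and strictly from $1$ toward $0$, and we write $f=\Phi^{-1}$. Norms are Euclidean and logarithms are natural. For a subspace $U$, the orthogonal projection onto $U$ is $\proj_U$.

\subsection{Related Works}
Random projection was used for linear bandits in \texttt{CBRAP} \cite{YLK} and was extended to drifting parameters in \cite{GKM}. Both papers give upper bounds only. One can view a projection as a source of misspecification, for which lower bounds are known \cite{LSW}. Those bounds choose the errors with knowledge of the features, whereas our environment must discover the projection through play. For uncompressed contexts, dynamic regret is studied in \cite{CSZ,RVC,KT} and recently in \cite{HYZZ}. Jin \cite{Jin} determines, up to logarithmic factors, the cost of action sets that react to the past. With a fixed drift budget, all these uncompressed rates are sublinear in $T$.

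The closest results concern adaptive attacks on linear sketches. Hardt and Woodruff \cite{HW} learn directions in the row space of a hidden sketch from its answers, and then direct their queries away from those directions. Our lower bound uses the same idea. Ahmadian, Cohen, and Stemmer \cite{ACS} gave an attack with $\tilde O(d^2)$ queries. Cohen and Stemmer \cite{CS} proved that $\tilde O(d^2)$ queries force errors from every norm estimator when $n>40d$. This matches defenses based on differential privacy \cite{HKMMS}. In these works the attacker designs every input, and the resource is the number of queries. Our environment has no control over the inputs, may watch for arbitrarily long, and is limited in how far it can move the target. For this resource we obtain the exact asymptotic value, and we cover projections as mild as $d=n-1$. We know of no earlier result that does either.

Our policy also has precedents. Sketch switching \cite{BJWY} keeps an answer unchanged until it becomes inaccurate and then opens a fresh sketch. Private multiplicative weights \cite{HR} answers from a public state whenever it can. In our setting, even with known change times, splitting the rows of $P$ into $S+1$ groups retains the fraction $\sqrt{\delta/(S+1)}$ when $d/n\to\delta$. For $S\ge1$ this is strictly below the optimum found here, and it stays below $1/\sqrt2$ as $\delta\to1$, while the optimum tends to one. To track what the environment knows, we use conditional rotation invariance, a standard tool in lower bounds for matrix--vector queries \cite{BHSW}.

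Finally, preferences that move on a sphere in response to recommendations are studied by Dean and Morgenstern \cite{DM}, and satiation in bandits by Leqi et al.\ \cite{LKLM}. Neither involves compression.

\section{Decision-Making Strategy}
\label{sec:strategy}
Since $\Pi=P^\top(PP^\top)^{-1}P$, seeing $Px$ is equivalent to seeing $\Pi x$. We describe the policy in $K^\perp$, which can be identified with $\R^d$.

Suppose the agent ranks the arms by a unit vector $\psi\in K^\perp$. It then earns the fraction $\rho=\ip{\theta}{\psi}$ of the optimal reward. The average recommended context is $m\psi$, so the environment can learn $\psi$. The vector $\theta-\rho\psi$ has the same component in $K$ as $\theta$, but its norm is only $\sigma=\sqrt{1-\rho^2}$. By moving to the normalization of this vector, the environment multiplies the invisible part of the preference by $1/\sigma$. A higher reward now thus leaves less of the preference visible later. Independent perturbations in each round need not prevent this, because the environment can average them out.

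Algorithm~\ref{alg:main} aims at a fixed fraction $\rho$ and reveals only what that target requires. It maintains a subspace $U\subseteq K^\perp$, which it regards as public. If a unit vector of $U$ already achieves $\rho$, it adds nothing. Otherwise it adds one direction, which mixes the missing part of its estimate with a fresh random vector. The mixture is just accurate enough to restore the target.

\begin{algorithm}[t]
\caption{Greedy play with persistent perturbations}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input}: Target $\rho\in(0,1)$, number of blocks $J$, horizon $T$.
\STATE \textbf{Initialize}: $U_0=\{0\}$ and $M=\lfloor T^{1/3}\rfloor$.
\FOR{blocks $j=1,\dots,J$ of $\lfloor T/J\rfloor$ rounds each}
\STATE Play arm $1$ for $M$ windows of $M$ rounds. Choose one window $I_j$ uniformly at random.
\STATE Compute $\Pi g_j$, where $g_j=\frac nM\sum_{t\in I_j}r_tx_{1,t}$.
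\STATE Set $p=\proj_{U_{j-1}}\Pi g_j$ and $h_j=0$.
\IF{$\norm p<\rho\le\norm{\Pi g_j}$}
\STATE Draw a uniform unit vector $\zeta\in K^\perp$ orthogonal to $\Pi g_1,\dots,\Pi g_j,h_1,\dots,h_{j-1}$.
\STATE Set $c=\dfrac{\sqrt{\rho^2-\norm p^2}}{\norm{\Pi g_j-p}}$ and $h_j=c\,\dfrac{\Pi g_j-p}{\norm{\Pi g_j-p}}+\sqrt{1-c^2}\,\zeta$.
\ENDIF
\STATE Set $U_j=U_{j-1}+\R h_j$ and $\psi_j=\proj_{U_j}\Pi g_j$.
\STATE For the rest of the block, play the first arm that maximizes $\ip{\psi_j}{\Pi x_{a,t}}$.
\ENDFOR
\STATE Play arm $1$ in any remaining rounds.
\end{algorithmic}
\end{algorithm}

We take $T$ large enough that the windows fit in a block. The schedule is fixed in advance, so the timing of the estimates reveals nothing about $P$. The random choice of window makes it unlikely that the preference moves much while it is being estimated.

\section{Theoretical Analysis}
\label{sec:theory}
We begin with the lower bound. Its environment occasionally turns the preference away from the average of the recently recommended contexts.

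\begin{theorem}
\label{thm:lower}
Fix a class $\mathcal E_B$ or $\mathcal E_S$, a number $\nu\in(0,1)$, and $\rho\in(f(\nu),1)$. There is a constant $C$, depending only on these, with the following property. For all $n,A,T$ and every unit vector $\theta_1$, the class contains an environment starting at $\theta_1$ such that, for every matrix $P$ with $\norm{\Pi^\perp\theta_1}\ge\nu$ and every policy,
\[
\E[\mathcal R(T)\mid P]\ \ge\ mT\big(1-\rho-C(m^2T)^{-1/3}\big).
\]
This holds even if the agent is told $\theta_t$ and all past uncompressed contexts.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The matrix in Theorem~\ref{thm:lower} need not be Gaussian. For example, it could have been learned before play. For fixed $\nu$ and $\rho$, the error term is small once $T$ is a large multiple of $n$. For Gaussian $P$, Algorithm~\ref{alg:main} gives the matching guarantee.

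\begin{theorem}
\label{thm:upper}
Let $1\le J\le d/4$ and suppose that $\nu_J:=\sqrt{k/n}+6J^2/\sqrt n<1$. If $0<\rho<f(\nu_J)$, then over the corresponding class, Algorithm~\ref{alg:main} satisfies
\[
\limsup_{T\to\infty}\ \sup_{\text{environment}}\ \frac{\E[\mathcal R(T)]}{mT}\ \le\ 1-\rho+\frac{\bar B+8}{J}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Together, the two theorems determine the minimax regret.

\begin{corollary}
\label{cor:value}
In the setting of Section~\ref{sec:setting}, let $\mathcal V$ denote either $\liminf_T\mathcal V_T$ or $\limsup_T\mathcal V_T$. Let $n\to\infty$ with a fixed budget and any numbers of arms $A\ge2$.
\begin{enumerate}
\item[(i)] If $d/n\to\delta\in(0,1)$, then $1-\mathcal V\to f(\sqrt{1-\delta})$. For $\mathcal E_S$, this limit is
\[
\sqrt{1-(1-\delta)^{1/(S+1)}}.
\]
For $\mathcal E_B$, it is $\sin\phi$, where $\phi\in(0,\pi/2)$ solves $e^{-B\tan\phi}\cos\phi=\sqrt{1-\delta}$.
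\item[(ii)] If $1\le k=o(n)$ and $B>0$, then for $\mathcal E_B$,
\[
\mathcal V=(2+o(1))\,\frac{B^2}{\log^2(n/k)}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

The dependence on the budget is caused entirely by the reaction, as the next statement shows.

\begin{proposition}
\label{prop:oblivious}
If either class is restricted to sequences $(\theta_t)$ fixed before play, then $\mathcal V_T\to1-\E\norm{\Pi\theta_1}$. This value is at most $k/n$, and it tends to $1-\sqrt\delta$ when $n\to\infty$ and $d/n\to\delta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

Thus, against drift fixed in advance, discarding a fraction $\ell$ of the dimensions costs at most a fraction $\ell$ of the reward. Against reactive drift with budget $B>0$, keeping the loss below a small $\ell$ permits discarding only a fraction $\exp(-(1+o(1))B\sqrt{2/\ell})$ of them.

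Our last theorem shows that robustness has a cost even when no drift occurs. Fix $n,d,A$, a unit vector $\theta_1$, and an i.i.d.\ noise law. Call a family of policies, indexed by $T$, \emph{consistent} if $\E[\mathcal R(T)]/(mT)\to1-\E\norm{\Pi\theta_1}$ when $\theta_t=\theta_1$ for all $t$. This is the smallest possible limit in that environment.

\begin{theorem}
\label{thm:consistent}
For every consistent family, there are reactive environments with at most one change, of length at most $\sqrt2$, in which $\E[\mathcal R(T)]/(mT)\to1$. Moreover, \texttt{D-LinTS-RP} is consistent if its regularizer $\lambda$ and perturbation scale $\xi$ are fixed and its discount factor tends to one as $T\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:consistent}.
\end{proof}

Other tunings of \texttt{D-LinTS-RP} remain subject to Theorem~\ref{thm:lower}. These results do not contradict \eqref{eq:source}, whose drift term is already at least of order $B_TT$. They limit how far that term can be reduced.

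\section{Numerical Analysis}
\label{sec:numerical}
Table~\ref{tab:values} evaluates the limits of Section~\ref{sec:theory}; it reports no simulations. We include the ratios $20\%$ and $50\%$ and the count of eight changes because they appear in the experiments of \cite{GKM}. Those experiments use structured contexts and changes fixed in advance, so the table is not a prediction for their data.

\begin{table}[ht]
\centering
\caption{Limiting fraction of the optimal reward that can be guaranteed.}
\label{tab:values}
\begin{tabular}{c|cccc|c}
\hline
&\multicolumn{4}{c|}{Best policy}&Consistent policy\\
$d/n$&Non-reactive drift&$S=1$&$S=8$&$B=1$&$S=1$\\
\hline
0.20&0.45&0.32&0.16&0.11&0\\
0.50&0.71&0.54&0.27&0.29&0\\
0.99&0.99&0.95&0.63&0.85&0\\
\hline
\end{tabular}
\end{table}

At $d/n=1/2$, a policy that insists on the stationary optimum of $0.71$ can be left with nothing after one change. A policy that settles for $0.54$ keeps that fraction. At $d/n=0.99$, the projection is almost free under non-reactive drift, but eight reactive changes cost more than a third of the reward.

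\section{Conclusion}
\label{sec:conclusion}
We determined the asymptotic minimax regret of linear bandits with a fixed Gaussian projection, isotropic contexts, and unit-norm reactive preferences. Bounded drift changes the linear term of the regret, and a larger projection dimension repairs this only logarithmically in the discarded fraction. The lower bound applies to every model that contains our environments. The upper bound uses isotropy, the unit norm, and knowledge of the budget, and it is asymptotic in the horizon. Exact values for anisotropic contexts and for preferences of varying norm remain open.

\section{Appendix}
\subsection{Notations}
Let $\mathcal F_{t-1}$ contain $P$, everything that happened before round $t$, and $\theta_t$. The normalized mean recommendation is
\[
w_t=m^{-1}\,\E[x_{a_t,t}\mid\mathcal F_{t-1}].
\]
For a set of $L$ consecutive rounds, let $\bar w$ be the average of $w_t$. Let $\hat w$ be the point of the unit ball nearest to $(mL)^{-1}\sum_tx_{a_t,t}$. The environment can compute $\hat w$.

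For Algorithm~\ref{alg:main}, let $\vartheta_j$ be the value of $\theta_t$ in the first round of $I_j$. Put
\[
V_j=\spn(g_1,\dots,g_j,h_1,\dots,h_j),\qquad V_j^-=V_{j-1}+\R g_j,\qquad \epsilon=3J/\sqrt n,
\]
with $V_0=\{0\}$. If $g_j\notin V_{j-1}$, let $u_j$ be the normalized component of $g_j$ orthogonal to $V_{j-1}$, and define the event
\[
E_j=\Big\{\norm{\Pi^\perp u_j}\le\sqrt{k/n}+\epsilon\ \text{ and }\ \norm{\proj_{\Pi^\perp V_{j-1}}u_j}\le\epsilon\Big\}.
\]
If $g_j\in V_{j-1}$, then $E_j$ holds by convention. Since $U_j\subseteq K^\perp$, we have $\psi_j=\proj_{U_j}g_j$.

\subsection{Auxiliary Results}
\begin{lemma}[Poincar\'e inequality on the sphere \cite{Ledoux}]
\label{lem:poincare}
If $u$ is uniform on the unit sphere of $\R^{N}$, $N\ge2$, and $F$ is $1$-Lipschitz, then $\operatorname{Var}F(u)\le1/(N-1)$.
\end{lemma}

\begin{lemma}
\label{lem:angle}
Let $\vartheta,\vartheta'$ be unit vectors, and let $U$ be a subspace with $\norm{\proj_U\vartheta}\ge\rho>0$. Then $\dist(\vartheta',U)\le\sigma+\rho\norm{\vartheta'-\vartheta}$, where $\sigma=\sqrt{1-\rho^2}$.
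\end{lemma}
\begin{proof}
Let $\beta=\arccos\rho$, and let $\omega$ be the angle between $\vartheta$ and $\vartheta'$. Then $\norm{\vartheta'-\vartheta}=2\sin(\omega/2)\ge\sin\min\{\omega,\pi/2\}$. If $\beta+\omega\le\pi/2$, the distance is at most $\sin(\beta+\omega)\le\sigma+\rho\sin\omega$. Otherwise $\norm{\vartheta'-\vartheta}\ge\sin(\pi/2-\beta)=\rho$, and the claimed bound is at least $\sigma+\rho^2\ge1$.
\end{proof}

\subsection{Main Results}
We first prove Lemmas~\ref{lem:round}--\ref{lem:step}. Lemma~\ref{lem:round} concerns arbitrary policies, and the others concern Algorithm~\ref{alg:main}.

\begin{lemma}
\label{lem:round}
For every policy, $w_t\in K^\perp$, $\norm{w_t}\le1$, and
\begin{equation}
\label{eq:regret}
\E[\mathcal R(T)\mid P]=m\sum_{t=1}^T\E\big[1-\ip{\theta_t}{w_t}\,\big|\,P\big].
\end{equation}
If the agent is greedy for an $\mathcal F_{t-1}$-measurable $\psi\in K^\perp\setminus\{0\}$, then $w_t=\psi/\norm\psi$. For any fixed set of $L$ consecutive rounds, $\E[\norm{\hat w-\bar w}^2\mid P]\le1/(m^2L)$.
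\end{lemma}
\begin{proof}
Apply the reflection $\Pi-\Pi^\perp$ to all contexts of round $t$. This preserves their joint law and everything the agent sees, but it negates $\Pi^\perp x_{a_t,t}$. Hence $\Pi^\perp w_t=0$. For every unit vector $u$, we have $m\ip{u}{w_t}\le\E\max_a\ip{u}{x_{a,t}}=m$, so $\norm{w_t}\le1$. Greedy play gives equality at $u=\psi/\norm\psi$, which forces $w_t=u$. Equation~\eqref{eq:regret} follows by conditioning on $\mathcal F_{t-1}$. The vectors $x_{a_t,t}/m-w_t$ are martingale differences with second moment at most $m^{-2}$. Projecting onto the unit ball does not increase the distance to $\bar w$, which gives the last claim.
\end{proof}

\begin{lemma}
\label{lem:estimate}
For every $j$, $\E\norm{g_j-\vartheta_j}\le n\sqrt{(1+R^2)/M}+\bar B/M$.
\end{lemma}
\begin{proof}
In the windows, $\E[nr_tx_{1,t}\mid\mathcal F_{t-1}]=\theta_t$ and $\E\norm{nr_tx_{1,t}}^2\le n^2(1+R^2)$. In each window, the average of $nr_tx_{1,t}-\theta_t$ therefore has expected norm at most $n\sqrt{(1+R^2)/M}$. The average of $\theta_t$ differs from its first value by at most the path length inside the window. These path lengths sum to at most $\bar B$, and the window is chosen uniformly after they are determined.
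\end{proof}

\begin{lemma}
\label{lem:invariance}
In every environment, $\Prob(E_1\cap\dots\cap E_J)\ge1-4/J$.
\end{lemma}
\begin{proof}
Condition throughout on all contexts, the environment's random seed (which also drives the noise), and the window indices. These are independent of $K$. Every action before block $j$ is either arm $1$ or is greedy for some $\proj_{U_i}g_i$ with $i<j$. By induction, $g_j$ is thus a deterministic function of $h_1,\dots,h_{j-1}$.

We claim that, given $h_1,\dots,h_j$, the law of $K$ is invariant under all orthogonal maps that fix $V_j$ pointwise. For $j=0$ this holds because $P$ is Gaussian. Assume it for $j-1$ and condition on $h_1,\dots,h_{j-1}$. Let $H$ be the group of orthogonal maps that fix $V_j^-$ pointwise. The rule for $h_j$ uses only orthogonal projections, norms, and uniform sampling. Replacing $K$ by $OK$, with $O\in H$, therefore replaces the law of $h_j$ by that of $Oh_j$. Hence $(K,h_j)$ has the same law as $(OK,Oh_j)$ for an independent Haar-distributed $O\in H$. Given $(K,h_j)$ and $Oh_j=h$, the map $O$ is uniform on a coset $H_hO_0$, where $H_h$ is the stabilizer of $h$ in $H$. The conditional law of $OK$ given $Oh_j=h$ is consequently $H_h$-invariant. Since $H_h$ is exactly the group that fixes $V_j^-+\R h$ pointwise, the claim follows.

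Now condition on $h_1,\dots,h_{j-1}$, which determines $V_{j-1}$ and $u_j$. The two norms in $E_j$ are unchanged if $K$ and $u_j$ are rotated together by a map that fixes $V_{j-1}$ pointwise. By the claim, we may compute their law with $u_j$ replaced by a uniform unit vector $u\in V_{j-1}^\perp$ independent of $K$. The dimension $N$ of $V_{j-1}^\perp$ satisfies $N-1\ge n-2J\ge n/2$. For a fixed subspace $D$ of $\R^n$, we have $\E\norm{\proj_Du}^2\le\dim D/N$. Lemma~\ref{lem:poincare} and Chebyshev's inequality give
\[
\Prob\Big(\norm{\proj_Du}>\sqrt{\dim D/N}+J/\sqrt n\Big)\le2/J^2.
\]
For $D=K$, we have $\sqrt{\dim D/N}\le\sqrt{k/n}+2J/n$. For $D=\Pi^\perp V_{j-1}$, whose dimension is at most $J$, we have $\sqrt{\dim D/N}\le2J/\sqrt n$. So $E_j$ fails with probability at most $4/J^2$, and a union bound completes the proof.
\end{proof}

The next lemma tracks how well the environment can align itself with $K$ using the vectors that it knows. Say that \emph{property $(j,b)$} holds if
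\[
\norm{\Pi^\perp x}\le b\,\dist(x,U_j)\qquad\text{for all }x\in V_j.
\]

\begin{lemma}
\label{lem:step}
Suppose that property $(j-1,b)$ holds with $b\ge\sqrt{k/n}$, that $E_j$ holds, and that $\norm{g_j}>\rho$. Define
\[
q_j=\max\bigg\{1,\ \frac{\dist(g_j,U_{j-1})}{\sqrt{\norm{g_j}^2-\rho^2}}\bigg\},\qquad b'=(b+2\epsilon)\,q_j.
\]
If $b'\le1$, then $\norm{\psi_j}\ge\rho$ and property $(j,b')$ holds.
\end{lemma}
\begin{proof}
Put $\alpha=(b+2\epsilon)^2$. We first show that
\begin{equation}
\label{eq:half}
\norm{\Pi^\perp x}^2\le\alpha\,\dist(x,U_{j-1})^2\qquad\text{for all }x\in V_j^-.
\end{equation}
This is immediate if $g_j\in V_{j-1}$. Otherwise write $x=x_0+su_j$ with $x_0\in V_{j-1}$, and let $D=\dist(x_0,U_{j-1})$. Then $\dist(x,U_{j-1})^2=D^2+s^2$. On $E_j$, we have $|\ip{\Pi^\perp x_0}{u_j}|\le\epsilon bD$. Therefore
\[
\norm{\Pi^\perp x}^2\le b^2D^2+2|s|\epsilon bD+s^2(b+\epsilon)^2\le\alpha(D^2+s^2),
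\]
which proves \eqref{eq:half}.

If $q_j=1$, then $\norm p\ge\rho$ and $h_j=0$, so we are done. Suppose that $q_j>1$, so that $\norm p<\rho$ and $\alpha\le q_j^{-2}<1$. Let $y=g_j-p$. By the definition of $q_j$ and by \eqref{eq:half},
\[
\rho^2-\norm p^2=(1-q_j^{-2})\norm y^2\le(1-\alpha)\norm y^2\le\norm{\Pi y}^2.
\]
Since $\norm{\Pi g_j}^2=\norm p^2+\norm{\Pi y}^2$, the algorithm adds a direction, with $c\le1$ and
\begin{equation}
\label{eq:c}
c^2(1-\alpha)\le1-q_j^{-2}.
\end{equation}
The vector $h_j$ has unit norm, is orthogonal to $U_{j-1}$, and satisfies $\ip{g_j}{h_j}^2=\rho^2-\norm p^2$. Hence $\norm{\psi_j}=\rho$.

Both sides of the inequality in property $(j,b')$ are homogeneous in $x$, and they are unchanged when a vector of $U_j$ is added to $x$. It therefore suffices to consider a unit vector $x\in V_j^-$ orthogonal to $U_{j-1}$. Let $\beta=\norm{\Pi^\perp x}^2$, which is at most $\alpha$ by \eqref{eq:half}. By construction, $\ip{x}{\zeta}=\ip{\Pi x}{\zeta}=0$, so $\ip{x}{h_j}^2\le c^2(1-\beta)$. Using \eqref{eq:c}, we obtain
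\[
\dist(x,U_j)^2\ge1-c^2+c^2\beta\ge\frac\beta\alpha\big(1-c^2+c^2\alpha\big)\ge\frac{\beta}{\alpha q_j^2}.
\]
This is property $(j,b')$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\begin{proof}
\emph{Constants.} Fix $\rho_0\in(f(\nu),\rho)$ and $\sigma_0=\sqrt{1-\rho_0^2}$, so that $\Phi(\rho_0)<\nu$. The environment will make at most $N$ moves, each through an angle $\omega\in(0,\pi/2)$. Define
\[
G(\tau)=\cos\omega+\frac{\rho_0-\tau/\nu}{\sigma_0}\sin\omega.
\]
For $\mathcal E_S$, take $N=S$ and $\omega=\arcsin\rho_0$, so that $G(0)=1/\sigma_0$. The case $B=0$ is the case $S=0$. For $B>0$, take $\omega=B/N$. As $N\to\infty$, we have $G(0)^N\to e^{B\rho_0/\sigma_0}$. In either class we can thus arrange that $G(0)>1$ and $\nu G(0)^N>\sigma_0$. Choose $0<\tau<\min\{\rho-\rho_0,\rho_0\nu\}$ so small that $G=G(\tau)$ satisfies
\[
G\ge1,\qquad \nu G^N>\sigma_0.
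\]
Set $C=2(N+1)+\tau^{-2}$ and $Q=(m^2T)^{1/3}$. If $Q<1$, the theorem is trivial, so assume that $Q\ge1$.

\emph{The environment.} Divide time into blocks of $L=\lceil T/Q\rceil\le2T/Q$ rounds. The preference $\theta$ is constant within a block. At the end of a block, write
\[
\hat w=\alpha\theta-\beta e,\qquad \beta\ge0,\quad \norm e=1,\quad e\perp\theta.
\]
If $\alpha>\rho_0$, $\beta>0$, and fewer than $N$ moves have been made, replace $\theta$ by $\theta\cos\omega+e\sin\omega$. Each move has length at most $\omega$, so the budget is always respected. This rule does not use $P$.

\emph{The regret.} There are at most $Q$ complete blocks. By Lemma~\ref{lem:round} and Markov's inequality, $\norm{\hat w-\bar w}\le\tau$ in all of them, except with probability at most $Q/(m^2L\tau^2)\le1/(Q\tau^2)$. We work on this event.

Let $v=\Pi^\perp\theta_1/\norm{\Pi^\perp\theta_1}$, so that $\ip{\theta_1}{v}\ge\nu$. Consider a block with $\ip\theta v\ge\nu$ and $\alpha>\rho_0$. Since $\bar w\perp v$, we have $\ip{\hat w}{v}\le\tau$, and hence
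\[
\beta\ip ev\ge\alpha\ip\theta v-\tau\ge(\rho_0-\tau/\nu)\ip\theta v>0.
\]
In particular, $\beta>0$. Also $\beta\le\sigma_0$, because $\norm{\hat w}\le1$. A move therefore multiplies $\ip\theta v$ by at least $G$. By induction, $\ip\theta v\ge\nu$ throughout. After $N$ moves, $\ip\theta v>\sigma_0$, and thus $\norm{\Pi\theta}<\rho_0$.

Consider a complete block that does not end with a move. If moves remain, then $\alpha\le\rho_0$, so $\ip{\theta}{\bar w}\le\rho_0+\tau\le\rho$. If none remain, then $\ip{\theta}{\bar w}\le\norm{\Pi\theta}<\rho$. At most $N$ blocks end with a move, and at most one block is incomplete. Consequently,
\[
\E\Big[\sum_t\ip{\theta_t}{w_t}\,\Big|\,P\Big]\le\rho T+(N+1)L+\frac{T}{Q\tau^2}\le T\Big(\rho+\frac CQ\Big).
\]
The theorem follows from \eqref{eq:regret}. Lemma~\ref{lem:round} allows the agent to know all of $\mathcal F_{t-1}$, which covers the last sentence of the statement.
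\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
\begin{proof}
Fix a small $\tau\in(0,\min\{\rho,1-\rho\})$. Let $E$ be the event that all $E_j$ hold and that $\norm{g_j-\vartheta_j}\le\tau$ for all $j$. By Lemmas~\ref{lem:estimate} and~\ref{lem:invariance}, the probability that $E$ fails is at most $4/J$, plus a term that vanishes as $T\to\infty$ uniformly over the class. We show by induction that, on $E$, we have $\norm{\psi_j}\ge\rho$ and property $(j,b_j)$, where
\[
b_0=\sqrt{k/n},\qquad b_j=(b_{j-1}+2\epsilon)q_j.
\]
Property $(0,b_0)$ is trivial. Below, $o_\tau(1)$ denotes a quantity that depends only on $\rho$ and $\tau$ and vanishes as $\tau\to0$.

Suppose that the claim holds before step $j$. The denominator in each $q_i$ is at least $\sigma-o_\tau(1)$, and the numerator is at most $1+\tau$. Thus $q_1\le(1+o_\tau(1))/\sigma$. For $2\le i\le j$, the induction hypothesis gives $\norm{\proj_{U_{i-1}}\vartheta_{i-1}}\ge\rho-\tau$. With $\Delta_i=\norm{\vartheta_i-\vartheta_{i-1}}$, Lemma~\ref{lem:angle} then yields
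\[
q_i\le(1+o_\tau(1))\min\{1/\sigma,\ 1+\rho\Delta_i/\sigma\}.
\]
In $\mathcal E_B$, the numbers $\Delta_i$ sum to at most $B$. In $\mathcal E_S$, at most $S$ of them are nonzero. In both cases, since every $q_i\ge1$,
\[
b_j\le\big(\sqrt{k/n}+2J\epsilon\big)\prod_{i\le j}q_i\le(1+o_\tau(1))^J\,\frac{\nu_J}{\Phi(\rho)}.
\]
We assumed $\rho<f(\nu_J)$, that is, $\nu_J<\Phi(\rho)$. So $b_j\le1$ when $\tau$ is small enough, and Lemma~\ref{lem:step} completes the induction.

Let $\ell_j$ be the path length inside block $j$. On $E$, every greedy round of that block has $w_t=\psi_j/\norm{\psi_j}$, and therefore
\[
\ip{\theta_t}{w_t}\ge\ip{g_j}{w_t}-\tau-\ell_j=\norm{\psi_j}-\tau-\ell_j\ge\rho-\tau-\ell_j.
\]
There are $o(T)$ other rounds, and $1-\ip{\theta_t}{w_t}\le2$ always. Since $\sum_j\ell_j\le\bar B$, equation~\eqref{eq:regret} bounds the limit superior in the theorem by $1-\rho+\tau+\bar B/J+8/J$. We conclude by letting $\tau\to0$.
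\end{proof}

\subsubsection{Proofs of Corollary~\ref{cor:value} and Proposition~\ref{prop:oblivious}}
\label{app:value}
\begin{proof}[Proof of Corollary~\ref{cor:value}]
Regret is nonnegative. Letting $\rho$ approach its endpoint in Theorems~\ref{thm:lower} and~\ref{thm:upper}, we obtain, for every $\nu\in(0,1)$ and every admissible $J$,
\begin{equation}
\label{eq:sandwich}
(1-f(\nu))\,\Prob(\norm{\Pi^\perp\theta_1}\ge\nu)\ \le\ \mathcal V\ \le\ 1-f(\nu_J)+\frac{\bar B+8}{J}.
\end{equation}
Take $J=\lceil\log^3n\rceil$. The variable $\norm{\Pi^\perp\theta_1}^2$ has the law of $\sum_{i\le k}Y_i^2/\sum_{i\le n}Y_i^2$, where the $Y_i$ are independent standard Gaussians.

In case (i), this ratio tends to $1-\delta$ in probability, and $\nu_J\to\sqrt{1-\delta}$. Continuity of $f$ gives the limit. The explicit forms follow from \eqref{eq:Phi} with $\rho=\sin\phi$.

In case (ii), the equation $\Phi(\rho)=\nu$ reads $B\rho/\sigma+\log(1/\sigma)=\log(1/\nu)$. As $\nu\to0$, it gives $\sigma\sim B/\log(1/\nu)$, and so
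\[
1-f(\nu)\sim\frac{B^2}{2\log^2(1/\nu)}.
\]
For the lower bound, take $\nu=\sqrt{k/n}/\log(n/k)$. The Chernoff bound gives $\Prob(\sum_{i\le k}Y_i^2\le sk)\le\sqrt{es}$ for $s\le1/e$, so the probability in \eqref{eq:sandwich} tends to one. For the upper bound, $\nu_J\sim\sqrt{k/n}$ if $k\ge\sqrt n$, and $\sqrt{k/n}\le\nu_J\le7J^2\sqrt{k/n}$ otherwise. Hence both $\log(1/\nu)$ and $\log(1/\nu_J)$ are asymptotic to $\frac12\log(n/k)$. Finally, $1/J=o(\log^{-2}(n/k))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oblivious}]
The lower bound follows from \eqref{eq:regret} and $\ip{\theta_t}{w_t}\le\norm{\Pi\theta_t}$. For the upper bound, run Algorithm~\ref{alg:main} with $\psi_j$ replaced by $\Pi g_j$. In the greedy rounds of block $j$,
\[
\ip{\theta_t}{w_t}\ge\norm{\Pi\vartheta_j}-2\norm{g_j-\vartheta_j}-\ell_j.
\]
Here $\vartheta_j$ is independent of $P$, so $\E\norm{\Pi\vartheta_j}=\E\norm{\Pi\theta_1}$. Apply Lemma~\ref{lem:estimate}, and let $T\to\infty$ and then $J\to\infty$. Lastly, $1-\E\norm{\Pi\theta_1}\le1-\E\norm{\Pi\theta_1}^2=k/n$, and $\norm{\Pi\theta_1}^2\to\delta$ in probability when $n\to\infty$ and $d/n\to\delta$.
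\end{proof}

The same upper bound holds under reactive drift if the agent may draw a new matrix for each block, since $\vartheta_j$ is then independent of the current matrix. The additional loss in Corollary~\ref{cor:value} is thus the price of keeping $P$ fixed.

\subsubsection{Proof of Theorem~\ref{thm:consistent}}
\label{app:consistent}
\begin{proof}
In the constant environment, the deficits $\norm{\Pi\theta_1}-\ip{\theta_1}{w_t}$ are nonnegative. By consistency, their expected sum is $e_TT$ with $e_T\to0$. Let $L=\lceil T\sqrt{e_T}+\sqrt T\rceil=o(T)$. The average deficit over the first $L$ rounds tends to zero in mean. Almost surely, both $\Pi\theta_1$ and $\Pi^\perp\theta_1$ are nonzero. With $u=\Pi\theta_1/\norm{\Pi\theta_1}$, these rounds satisfy
\[
\norm{\bar w-u}^2\le2(1-\ip{\bar w}{u})=\frac{2(\norm{\Pi\theta_1}-\ip{\theta_1}{\bar w})}{\norm{\Pi\theta_1}}.
\]
Together with Lemma~\ref{lem:round}, this shows that $\hat w-u\to0$ in probability.

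After round $L$, let the environment move to the normalization $\theta'$ of $\theta_1-\ip{\theta_1}{\hat w}\hat w$, or stay at $\theta'=\theta_1$ if this vector is zero. Since $\norm{\hat w}\le1$, we have $\ip{\theta_1}{\theta'}\ge0$, so the move has length at most $\sqrt2$. The unnormalized vector converges to $\Pi^\perp\theta_1$, and hence $\norm{\Pi\theta'}\to0$ in probability. In every later round, $|\ip{\theta'}{w_t}|\le\norm{\Pi\theta'}$. The first claim now follows from \eqref{eq:regret} and bounded convergence.

For the second claim, fix $P$ of full rank and write $z_i=z_{a_i,i}$. Unrolling the updates in \cite[Algorithm 1]{GKM} gives
\[
Z_t=\lambda I+\sum_{i<t}\gamma^{t-1-i}z_iz_i^\top,\qquad b_t=\sum_{i<t}\gamma^{t-1-i}r_iz_i.
\]
The policy is greedy for a Gaussian vector $\tilde\psi_t$ with mean $Z_t^{-1}b_t$ and covariance $\xi^2Z_t^{-1}\tilde Z_tZ_t^{-1}$. Here $\tilde Z_t$ is $Z_t$ with $\gamma^2$ in place of $\gamma$, so this covariance is at most $\xi^2Z_t^{-1}$.

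Let $\psi^\circ=(PP^\top)^{-1}P\theta_1$. Then $r_i-\ip{z_i}{\psi^\circ}=\ip{x_{a_i,i}}{\Pi^\perp\theta_1}+\eta_i$. By the reflection used in Lemma~\ref{lem:round}, the vectors $z_i(r_i-\ip{z_i}{\psi^\circ})$ are martingale differences, and their second moments are bounded. Whatever arm is chosen,
\[
\E[z_iz_i^\top\mid\mathcal F_{i-1}]\succeq c_0PP^\top,\qquad c_0=\E\min_a\ip{x_{a,1}}{\theta_1}^2>0.
\]
Let $W_t=\sum_{i<t}\gamma^{t-1-i}$. The squared weights sum to at most $W_t$. Second-moment bounds for martingales therefore give
\[
Z_t\succeq c_0W_tPP^\top-O_{\Prob}(\sqrt{W_t})\,I,\qquad \norm{b_t-Z_t\psi^\circ}\le\lambda\norm{\psi^\circ}+O_{\Prob}(\sqrt{W_t}),
\]
with constants that do not depend on $t$, $T$, or $\gamma$. As $T\to\infty$ and $\gamma\to1$, we have $W_t\to\infty$ uniformly over $t\ge\sqrt T$. For these $t$, it follows that $P^\top\tilde\psi_t\to P^\top\psi^\circ=\Pi\theta_1$ in probability, uniformly in $t$. By Lemma~\ref{lem:round}, $w_t$ is the conditional mean of the normalization of $P^\top\tilde\psi_t$. Bounded convergence, first for fixed $P$ and then over $P$, proves consistency.
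\end{proof}

\end{document}
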